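# A predictor-corrector interior-point method with logarithmically many matrix inversions for strictly feasible sufficient WLCPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weighted linear complementarity problem (WLCP) with an $n\times n$ $P_*(\kappa)$-matrix and any nonnegative weight vector, given $\kappa$ and a strictly feasible point. We propose a deterministic predictor-corrector interior-point method (PC IPM) whose main iteration halves the centrality parameter and inverts only one matrix. It reaches accuracy $\varepsilon$ in $O(L)$ main iterations, where $L$ is logarithmic in $1/\varepsilon$, $1+\kappa$ and the starting data. Thus the number of inversions contains no power of $n$ or $\kappa$. In a real-number model, the total work is
$$O\big((n^{\gamma}+(1+\kappa)^6n^2\log(2n+\kappa))L\big),$$
where $O(n^\gamma)$ is the cost of matrix multiplication. If $(1+\kappa)^6\log(2n)\le n^{\gamma-2}$, this is $O(n^\gamma L)$, which saves the whole factor $(1+\kappa)\sqrt n$ in the known bounds. For large handicaps, only the number of inversions is improved.

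**Keywords:** predictor-corrector interior-point method; sufficient weighted linear complementarity problem; handicap; matrix multiplication time; mirror descent

**Mathematics Subject Classification:** 90C33, 90C51

## 1. Introduction

Potra [1] introduced weighted complementarity problems as a model for equilibrium computation. The linear version, the WLCP, prescribes the componentwise product of two nonnegative, affinely related vectors. Prescribing zero gives the linear complementarity problem (LCP). For sufficient matrices, Potra [2] gave an interior-point method (IPM) whose complexity is proportional to $1+\kappa$, where $\kappa$ is the handicap. Further predictor-corrector methods followed, for instance that of Chi, Yang and Chen [3].

Recently, Gao, Wei, Zhang and Chi [4] stated the iteration bound $O(\sqrt n(1+2\kappa')L)$ for a kernel-based PC IPM. Here and in the comparisons below, $L$ denotes the logarithmic factor of the result in question. Their starting point must satisfy $x^0s^0>\omega$, where $\omega$ is the weight vector, and their parameter obeys
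$$1+4\kappa'\ge(1+4\kappa)\max(x^0s^0)/\min(x^0s^0).$$

More is known for $\omega=0$. The linear dependence on $\kappa$ goes back to Kojima, Megiddo, Noma and Yoshise [5]. Ma, Végh and Vladu [6] reduced the number of linear systems to
$$O\big(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\}L\big).$$
E.-Nagy and Végh [7] replaced the handicap by its best value under row scaling, at a polynomial overhead. All of these bounds contain powers of both the dimension and a handicap.

For convex problems, the factor $\sqrt n$ can be removed from the arithmetic cost. Kojima, Mizuno and Yoshise [8] solved monotone LCPs in $O(n^3L)$ operations. For linear programming, Cohen, Lee and Song [9] and van den Brand [10] reached the matrix multiplication time then known. Jiang, Kyng and Zöcklein [11] reached it for every value of the multiplication exponent, by a randomized method with one inversion per long step.

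We show that one inversion per long step suffices for every sufficient matrix and every weight vector. Let $\gamma\in(2,3]$ be such that $n\times n$ matrices can be multiplied in $O(n^\gamma)$ operations. Charging $O(n^\gamma)$ for each dense linear system, the costs of a constant-factor reduction of the centrality parameter compare as follows.

| Method | Problem | Inversions | All operations |
|---|---|---|---|
| [4], as stated | sufficient WLCP | $\sqrt n(1+\kappa')$ | $(1+\kappa')n^{\gamma+1/2}$ |
| [6], for $1+\kappa\le n^{5/4}$ | sufficient LCP | $\sqrt n(1+\kappa)$ | $(1+\kappa)n^{\gamma+1/2}$ |
| Theorems 1 and 2 | sufficient WLCP | $1$ | $n^\gamma+(1+\kappa)^6n^2\log(2n+\kappa)$ |

Our total cost is the smallest of the three when $(1+\kappa)^5\log(2n)=o(n^{\gamma-3/2})$. The handicap drops out of the cost per iteration when $(1+\kappa)^6\log(2n)\le n^{\gamma-2}$. Up to logarithms, the latter condition allows $\kappa\le n^{1/6}$ with Gaussian elimination. It allows $\kappa\le n^{1/24}$ for any $\gamma>9/4$, the range made available by the preprints [12, 13]. For sufficiently large $\kappa$, the total cost of [6] remains smaller on LCPs.

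The closest method is that of [11]. From it we take the idea of computing one projection matrix and then running coordinate mirror descent on a primal-dual residual. Its analysis rests on monotonicity, which fails here. We instead reduce the nonconvex complementarity gap by steps of Frank–Wolfe type [14]. These steps make progress because of Lemma 2, a quantitative, weighted form of the stationary-point theorem of Cottle, Pang and Venkateswaran [15]; compare also the condition number of Ye and Pardalos [16].

The main difficulty is that the quadratic term of the gap may be very large along a Frank–Wolfe direction. We therefore update the linearized objective *while* the direction is being built. This objective only increases on the region we use, so a single regret inequality controls the quadratic term too. Mirror descent is due to Nemirovski and Yudin [17], and hyperbolic potentials appear in [9, 18].

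Section 2 introduces the neighborhood and local coordinates. Section 3 describes the algorithm. Section 4 proves feasibility, convergence and the complexity bounds, and Section 5 concludes.

Products, quotients and scalar functions of vectors are taken componentwise. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. An *operation* is an exact arithmetic operation, comparison, square root, exponential or logarithm on real numbers, or the solution of a scalar equation of degree at most four. The last is needed only once per inner step. We do not analyze bit complexity.

## 2. Preliminaries

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$, the WLCP asks for
$$s=Mx+q,\qquad xs=\omega,\qquad x,s\ge0. \tag{2.1}$$
We assume that $M$ is a $P_*(\kappa)$-matrix for a given $\kappa\ge0$, that is,
$$r^TMr+4\kappa\sum_{i=1}^n\big(r_i(Mr)_i\big)_+\ge0\qquad\text{for all }r\in\mathbb R^n, \tag{2.2}$$
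and we put $\chi=1+4\kappa$. A matrix is sufficient exactly when (2.2) holds for some $\kappa$ [19]. We use Väliaho's theorem that *the transpose of a $P_*(\kappa)$-matrix is a $P_*(\kappa)$-matrix*; see [20] or [6, Theorem 2.6].

Let $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. For $\mu>0$, define the wide neighborhood
$$\mathcal N(\mu)=\{(x,s)\in\mathcal F^0:\ xs\ge\omega+\mu e,\ \ e^T(xs-\omega)\le2n\mu\}.$$

A main iteration leads from a point $(\hat x,\hat s)\in\mathcal N(2\mu)$ to a point of $\mathcal N(\mu)$. Fix $(\hat x,\hat s)$ and $\mu$, and set
$$w=\omega+\mu e,\qquad a=\hat x\hat s/\mu,\qquad \sigma=(\hat x\hat s-w)/\mu.$$
Then $a\ge2e$, $\sigma\ge e$ and $e^T\sigma\le3n$. We represent an arbitrary pair $(x,s)\in\mathbb R^{2n}$ by $z=(u,v)\in\mathbb R^{2n}$, where
$$x=\hat x\Big(e+\frac ua+\frac v{\sqrt a}\Big),\qquad s=\hat s\Big(e+\frac ua-\frac v{\sqrt a}\Big). \tag{2.3}$$
This is an affine bijection, and $z=0$ represents $(\hat x,\hat s)$. Define
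$$\mathcal L=\{z:s=Mx+q\},\qquad \mathcal C=\{z:x,s>0,\ xs\ge w\},\qquad \mathcal Q=\{z:\|z\|_\infty\le\tfrac14\}.$$
The set $\mathcal L$ is an $n$-dimensional linear subspace. The set $\mathcal C$ is a product of $n$ closed convex planar sets, each bounded by a branch of a hyperbola.

For two points $z,z'$, let
$$B_i(z,z')=\frac1\mu\Big(\frac{x_is_i'+x_i's_i}2-w_i\Big)=\sigma_i+u_i+u_i'+\frac{u_iu_i'}{a_i}-v_iv_i',$$
and put
$$B=\sum_{i=1}^nB_i,\qquad f(z)=B(z,z)=\frac{e^T(xs-w)}\mu,\qquad b(z)=B(z,0).$$
The function $B$ is symmetric and affine in each argument. More precisely,
$$B(z,z')=b(z)+\langle g(z),z'\rangle,\qquad g(z)=(e+u/a,\,-v).$$
We have $f(0)\le3n$. Every $z\in\mathcal C\cap\mathcal L$ with $f(z)\le n$ represents a point of $\mathcal N(\mu)$.

**Lemma 1.** *We have $\mathcal Q\subset\mathcal C$. For all $z,z'\in\mathcal C$ and $d\in\mathcal Q$:*

1. $B_i(z,z')\ge0$ *for every* $i$;
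2. $\|g(z)\|_1\le4b(z)$, $\ B(z,d)\le2b(z)$ *and* $\|z\|_1\le5b(z)+3n$;
3. *if also $z\in\mathcal L$, then* $2b(z)\le\chi(f(z)+3n)$.

*Proof.* On $\mathcal Q$, the factors in (2.3) are positive and $B_i(d,d)\ge1-\frac12-\frac1{16}>0$. Hence $\mathcal Q\subset\mathcal C$. Part 1 is the arithmetic-geometric mean inequality.

Consequently $b(z)+\langle g(z),d\rangle\ge0$ for all $d\in\mathcal Q$, which gives the first two bounds of part 2. In particular, $\|v\|_1\le4b(z)$. Since $\sigma_i+u_i=B_i(z,0)\ge0$, we also have $\|u\|_1\le b(z)+e^T\sigma$. This gives the third bound.

For part 3, observe that
$$(x_i-\hat x_i)(s_i-\hat s_i)/\mu=B_i(z,z)-2B_i(z,0)+\sigma_i.$$
The positive part of this number is at most $B_i(z,z)+\sigma_i$. Now apply (2.2) to $r=x-\hat x$. □

The next lemma shows that the linearized gap can always be reduced by a fraction independent of $n$ and $\omega$.

**Lemma 2.** *For every $z\in\mathcal C\cap\mathcal L$ there is $z^\circ\in\mathcal C\cap\mathcal L$ such that*
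$$B(z,z^\circ)\le\Big(1-\frac1{2\chi}\Big)f(z).$$

*Proof.* Let $z^\circ$ minimize $B(z,\cdot)$ on $\mathcal C\cap\mathcal L$. Equivalently, $(x^\circ,s^\circ)$ minimizes $s^Tx'+x^Ts'$ over $\mathcal F^0$ under the convex constraints $\ln x_i'+\ln s_i'\ge\ln w_i$. The level sets are compact, and $(\hat x,\hat s)$ is a Slater point. Hence the minimizer exists, and there is $\nu\ge0$ with
$$\nu(x^\circ s^\circ-w)=0,\qquad s-\nu s^\circ=-M^Tr,\qquad r:=x-\nu x^\circ. \tag{2.4}$$

Put $G_i=2\nu_iB_i(z,z^\circ)\ge0$ and $G=\sum_iG_i$. Since $s-s^\circ=M(x-x^\circ)$, (2.4) gives
$$(s-\nu s^\circ)^T(x-x^\circ)+(x-\nu x^\circ)^T(s-s^\circ)=0.$$
Expanding this identity yields $G=2f(z)-2B(z,z^\circ)$.

On the other hand,
$$-r_i(M^Tr)_i=(x_i-\nu_ix_i^\circ)(s_i-\nu_is_i^\circ)=\mu B_i(z,z)+(1-\nu_i)^2w_i-\mu G_i.$$
Thus $r^TM^Tr\le\mu(G-f(z))$ and $(r_i(M^Tr)_i)_+\le\mu G_i$. Inequality (2.2) for $M^T$ now gives $f(z)\le\chi G$, which proves the claim. □

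## 3. The predictor and corrector step

We use the parameters
$$\alpha=\frac1{4\chi},\quad \beta=\frac1{128\chi^2},\quad \lambda=2\ln(2^{21}n\chi^3),\quad \tau=2^{16}\chi^3\lambda,\quad \rho=\frac{\alpha(1-2\beta)}\tau.$$
Since $\ln\lambda\le\lambda/2$, they satisfy
$$\beta\tau=512\chi\lambda,\qquad \ln(8n\tau)\le\lambda-1. \tag{3.1}$$

Let $P$ be the orthogonal projection matrix onto $\mathcal L$, and let $\Pi$ be the Euclidean projection onto $\mathcal C$. For $\theta\in\mathbb R^{2n}$ and real $t,t'$, define
$$\Phi(\theta)=\sum_{j=1}^{2n}\cosh\theta_j,\qquad D(t',t)=\cosh t-\cosh t'-(t-t')\sinh t'\ge0.$$

Call $\bar z$ *admissible* if $\bar z\in\mathcal L\cap(1-\beta)\mathcal C$ and $f(\bar z)\le3n$. The origin is admissible. A *round* starts from an admissible point $\bar z$ and consists of a predictor step and a corrector step.

The **predictor step** maintains a vector $\theta$, a delayed copy $\xi$ of it, and an affine function $\ell$. Initially,
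$$\theta^0=\xi^0=0,\qquad \ell_0=(1-\alpha)B(\bar z,\cdot).$$
For $k=1,2,\dots$, it performs the following *inner step*.

1. Choose $j$ maximizing $D(\xi_j^{k-1},\theta_j^{k-1})$. Obtain $\xi^k$ from $\xi^{k-1}$ by replacing entry $j$ with $\theta_j^{k-1}$. Set
$$y^k=\sinh\xi^k,\qquad z^k=\Pi(y^k),\qquad \zeta^k=y^k-z^k.$$
2. Set
$$N_k=\Phi(\theta^{k-1})+\Phi(\xi^{k-1})+\ell_{k-1}(0),\qquad h_k=\min\Big\{\frac1{8N_k},\ \tau-\sum_{l<k}h_l\Big\}.$$
3. Set $\ell_k=\ell_{k-1}+\rho h_kB(z^k,\cdot)$.
4. With $c^k=\nabla\ell_k$, set
$$F^k=(I-P)z^k+P(c^k+\zeta^k),\qquad \theta^k=\theta^{k-1}-h_kF^k.$$

The predictor stops at the first index $K$ with $\sum_{k\le K}h_k=\tau$ and returns
$$z^p=\frac1\tau\sum_{k=1}^Kh_kz^k.$$

This point belongs to $\mathcal C$ but need not belong to $\mathcal L$. The **corrector step** restores the linear equations and sets
$$z^c=(1-2\beta)\big(z^p+\theta^K/\tau\big),\qquad z^+=(1-\alpha)\bar z+\alpha z^c. \tag{3.2}$$

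**Algorithm 1. PC IPM with one inversion per main iteration**

**Input:** $\kappa$; an accuracy $\varepsilon>0$; $\mu_0>0$ and $(x^0,s^0)\in\mathcal N(\mu_0)$.

1. Set $(\hat x,\hat s):=(x^0,s^0)$ and $\mu:=\mu_0$.
2. While $\|\hat x\hat s-\omega\|_1>\varepsilon$, perform a main iteration:
   - Set $\mu:=\mu/2$, form the coordinates (2.3), compute $P$, and set $\bar z:=0$.
   - While $f(\bar z)>n$, perform a predictor step and a corrector step, and set $\bar z:=z^+$.
   - Replace $(\hat x,\hat s)$ by the pair represented by $\bar z$.
3. Return $(\hat x,\hat s)$.

The requirement that the starting point lie in $\mathcal N(\mu_0)$ is removed in Theorem 2.

## 4. Analysis of the PC IPM

In Lemmas 3–6 we consider one round from an admissible point $\bar z$. By Lemma 1,
$$b(\bar z)\le3\chi n,\qquad \|\bar z\|_1\le18\chi n. \tag{4.1}$$
A point of $(1-\beta)\mathcal C$ is a convex combination of a point of $\mathcal C$ and the origin. Therefore
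$$B(z',z)\ge\beta\,b(z)\qquad\text{for }z'\in(1-\beta)\mathcal C,\ z\in\mathcal C. \tag{4.2}$$
The characterization of the projection and the inclusion $\mathcal Q\subset\mathcal C$ give
$$\langle\zeta^k,z^k-z\rangle\ge0\quad(z\in\mathcal C),\qquad \|\zeta^k\|_1\le4\langle\zeta^k,z^k\rangle. \tag{4.3}$$
Finally, with $c^0=\nabla\ell_0$, Lemma 1 gives
$$\|c^m\|_1\le\|c^0\|_1+\sum_{k\le m}\|c^k-c^{k-1}\|_1\le4\ell_m(0). \tag{4.4}$$

### 4.1. Strict feasibility of the algorithm

Define
$$\delta^k=\sinh\xi^{k-1}-\sinh\theta^{k-1},\qquad \Theta_m=\max_{k\le m}\|\theta^k\|_\infty.$$
The following regret inequality holds although only one entry of $\xi$ changes per inner step.

**Lemma 3.** *Every inner step satisfies $h_k\|F^k\|\le1$. After any $m$ inner steps, and for every $z^\circ\in\mathcal C\cap\mathcal L$,*
$$\Phi(\theta^m)+\sum_{k\le m}h_k\Big[4\|\delta^k\|^2+\ell_k(z^k)-\ell_k(z^\circ)+\langle\zeta^k,z^k-z^\circ\rangle\Big]\le2n+\Theta_m\big(8\ell_m(0)+\|z^\circ\|_1\big). \tag{4.5}$$

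*Proof.* By (4.3), $\|z^k\|^2+\|\zeta^k\|^2\le\|y^k\|^2\le N_k^2$. Hence
$$\|(I-P)z^k+P\zeta^k\|\le N_k,\qquad \|g(z^k)\|\le\sqrt n+\|z^k\|\le2N_k.$$
Since $\rho h_k\le1$, (4.4) gives $\|c^k\|\le4\ell_{k-1}(0)+2N_k\le6N_k$. Thus $\|F^k\|\le7N_k$, proving the first claim.

Next we track the nonnegative quantity $\sum_jD(\xi_j,\theta_j)$, which is initially zero. If $H=\max\{\cosh t,\cosh t'\}$, then
$$D(t',t)=\int_{t'}^t(\sinh r-\sinh t')\,dr\ge\frac1H\int_{t'}^t(\sinh r-\sinh t')\cosh r\,dr=\frac{(\sinh t-\sinh t')^2}{2H}.$$
At the start of step $k$, the numbers $H$ of the $2n$ coordinates sum to at most $N_k$. The update of $\xi$ therefore decreases the tracked quantity by
$$\max_jD(\xi_j^{k-1},\theta_j^{k-1})\ge\frac{\|\delta^k\|^2}{2N_k}\ge4h_k\|\delta^k\|^2.$$

The update of $\theta$ then changes it by
$$J_k=\Phi(\theta^k)-\Phi(\theta^{k-1})+h_k\langle F^k,y^k\rangle.$$
For $|r|\le1$ we have $\cosh(t+r)\le\cosh t+r\sinh t+r^2\cosh t$. Also, $\|y^k-\sinh\theta^{k-1}\|\le\|\delta^k\|$. Hence
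$$J_k\le h_k\|F^k\|\|\delta^k\|+h_k^2N_k\|F^k\|^2\le h_k\big(\|\delta^k\|^2+\tfrac38\|F^k\|^2\big).$$

Write $E=\sum h_k\|\delta^k\|^2$ and $A=\sum h_k\|F^k\|^2$, where all sums run over $k\le m$. Since the tracked quantity stays nonnegative,
$$4E\le\sum J_k\le E+\tfrac38A.$$
It follows that $E\le A/8$ and $\sum J_k\le A/2$. By the definition of $J_k$,
$$\sum h_k\langle F^k,y^k\rangle\le A/2+2n-\Phi(\theta^m). \tag{4.6}$$

Summation by parts and (4.4) give
$$\sum h_k\langle F^k,c^k-z^\circ\rangle=\sum\langle\theta^{k-1},c^k-c^{k-1}\rangle-\langle\theta^m,c^m-z^\circ\rangle\le\Theta_m\big(8\ell_m(0)+\|z^\circ\|_1\big). \tag{4.7}$$

Finally, $P$ is an orthogonal projection and $Pz^\circ=z^\circ$, so
$$\langle F^k,y^k+c^k-z^\circ\rangle=\|F^k\|^2+\langle c^k+\zeta^k,z^k-z^\circ\rangle.$$
Here $\langle c^k,z^k-z^\circ\rangle=\ell_k(z^k)-\ell_k(z^\circ)$. Multiply by $h_k$, sum, and use (4.6), (4.7) and $A/2\ge4E$ to obtain (4.5). □

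**Lemma 4.** *We have $\Theta_m\le\lambda-1$ throughout the predictor step, and the predictor stops after finitely many inner steps.*

*Proof.* We use induction on $m$, starting from $\Theta_0=0$. If $\Theta_{m-1}\le\lambda-1$, then $\Theta_m\le\lambda$ by Lemma 3. Put $X=\sum_{k\le m}h_kB(\bar z,z^k)\ge0$. The definition of $\ell_k$, together with Lemma 1, (4.1) and (4.2), gives
$$\sum h_k\ell_k(z^k)\ge(1-\alpha)X,\qquad \sum h_k\ell_k(\bar z)\le3n\tau+\alpha X,\qquad \ell_m(0)\le3\chi n+\frac{\alpha X}{\beta\tau}.$$

Apply (4.5) with $z^\circ=\bar z$, and use (4.1) and (4.3):
$$\Phi(\theta^m)+\Big(1-2\alpha-\frac{8\alpha\lambda}{\beta\tau}\Big)X\le2n+3n\tau+42\lambda\chi n\le4n\tau.$$
The coefficient of $X$ is positive. Thus $\|\theta^m\|_\infty\le\ln(8n\tau)\le\lambda-1$ by (3.1), which completes the induction.

It follows that $\theta^k$, $\xi^k$ and $z^k$ are bounded. Since $\sum h_k\le\tau$, so are $\ell_k(0)$ and $N_k$. All step lengths except possibly the last are therefore bounded away from zero. □

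**Lemma 5.** *The point $z^+$ belongs to $\mathcal L\cap(1-\beta)\mathcal C$, and hence represents a strictly feasible pair. For some $d\in\mathcal Q$, it is the convex combination*
$$z^+=(1-\alpha)\bar z+\sum_{k\le K}\rho h_kz^k+2\alpha\beta d. \tag{4.8}$$
*Moreover,*
$$0\le\ell_k(z)\le B(z^+,z)\qquad\text{for all }z\in\mathcal C,\ k\le K. \tag{4.9}$$

*Proof.* We have $z^k-F^k=P(z^k-c^k-\zeta^k)\in\mathcal L$. Therefore
$$z^p+\theta^K/\tau=\frac1\tau\sum h_k(z^k-F^k)\in\mathcal L,$$
and so $z^+\in\mathcal L$.

Put $d=(1-2\beta)\theta^K/(2\beta\tau)$. By Lemma 4 and (3.1), both $d$ and $2d$ lie in $\mathcal Q$. Hence
$$z^c=(1-2\beta)z^p+\beta(2d)\in(1-\beta)\mathcal C,$$
and $z^+\in(1-\beta)\mathcal C$ by convexity. Formula (4.8) restates (3.2), and its coefficients sum to one. It gives $B(z^+,\cdot)=\ell_K+2\alpha\beta B(d,\cdot)$, so (4.9) follows from Lemma 1. □

### 4.2. Convergence of the algorithm

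**Lemma 6.** *The point $z^+$ is admissible, and*
$$f(z^+)\le\max\Big\{n,\ \frac{f(\bar z)}{1+2\alpha^2}\Big\}.$$
*Consequently, a main iteration has at most $11\chi^2$ rounds and ends in $\mathcal N(\mu)$.*

*Proof.* Write $f^+=f(z^+)$ and $V=f^++3n$. Lemmas 1 and 5 give
$$B(z^+,d)\le2b(z^+)\le\chi V.$$
Expand $B(z^+,z^+)$ using (4.8). Every term is nonnegative, and $\ell_k(z^k)$ contains the terms that pair $z^k$ with $\bar z$ and with $z^1,\dots,z^k$. Counting the diagonal terms of the $z^k$ and of $d$ twice, we obtain
$$f^+\le(1-\alpha)^2f(\bar z)+2\rho\sum h_k\ell_k(z^k)+4\alpha\beta\chi V. \tag{4.10}$$

Now apply Lemma 2 at the *final* point $z^+$, and let $z^\circ$ be the resulting point. By (4.9),
$$\ell_k(z^\circ)\le\Big(1-\frac1{2\chi}\Big)f^+\quad\text{for every }k,\qquad 8\ell_K(0)\le4\chi V.$$
By (4.2), $b(z^\circ)\le f^+/\beta$, so $\|z^\circ\|_1\le5f^+/\beta+3n$. The right-hand side of (4.5) is therefore at most
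$$2n+\lambda\big(4\chi V+5f^+/\beta+3n\big)\le\frac{6\lambda V}\beta\le\frac{\tau V}{64\chi}.$$
Thus (4.5) and (4.3) yield
$$\sum h_k\ell_k(z^k)\le\tau\Big(1-\frac1{2\chi}\Big)f^++\frac{\tau V}{64\chi}.$$

Substitute this into (4.10), and use $\rho\tau\le\alpha$ and $1/\chi=4\alpha$:
$$f^+\le(1-\alpha)^2f(\bar z)+(2\alpha-4\alpha^2)f^++\alpha^2V/4.$$
If $f^+>n$, then $V\le4f^+$, and hence
$$\big((1-\alpha)^2+2\alpha^2\big)f^+\le(1-\alpha)^2f(\bar z).$$
This proves the stated bound and, with Lemma 5, admissibility.

If $f$ still exceeds $n$ after $r$ rounds, then $(1+2\alpha^2)^r<3$. Since $\ln(1+2\alpha^2)\ge1/(9\chi^2)$, this forces $r<10\chi^2$. □

### 4.3. Complexity bound

**Lemma 7.** *A main iteration contains $O(\chi^6n\log(2n\chi))$ inner steps in total.*

*Proof.* Every inner step of a round, except possibly the last, satisfies $8h_kN_k=1$. It therefore suffices to bound the sum of $h_kN_k$ over all rounds.

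Consider one round. Since $z^+$ is admissible, (4.9) and (4.1) give $\ell_k(0)\le b(z^+)\le3\chi n$. Taking $z^\circ=0$ in (4.5), we obtain
$$\sum h_k\big(4\|\delta^k\|^2+\langle\zeta^k,z^k\rangle\big)\le2n+3\chi n(\tau+8\lambda)\le4\chi n\tau. \tag{4.11}$$

Each entry of $y^k$ equals the corresponding entry of $\sinh\theta^{k-1}$ or of $\sinh\xi^{k-1}$. Since $\cosh t\le1+|\sinh t|$,
$$\Phi(\theta^{k-1})+\Phi(\xi^{k-1})\le4n+2\|y^k\|_1+\|\delta^k\|_1\le5n+2\|y^k\|_1+\|\delta^k\|^2.$$
By Lemma 1 and (4.3), $\|y^k\|_1\le5b(z^k)+3n+4\langle\zeta^k,z^k\rangle$. Hence
$$N_k\le14\chi n+10b(z^k)+\|\delta^k\|^2+8\langle\zeta^k,z^k\rangle,$$
and (4.11) gives
$$\sum h_kN_k\le46\chi n\tau+10\sum h_kb(z^k). \tag{4.12}$$

The last sum satisfies
$$\rho\sum h_kb(z^k)=\ell_K(0)-(1-\alpha)b(\bar z)\le b(z^+)-b(\bar z)+\tfrac34n.$$
The differences telescope over the at most $11\chi^2$ rounds, so the right-hand sides add up to at most $12\chi^2n$. Since $1/\rho\le5\chi\tau$, the sum of (4.12) over all rounds is $O(\chi^3n\tau)=O(\chi^6n\lambda)$. □

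**Lemma 8.** *A main iteration inverts one $n\times n$ matrix and takes $O(n^\gamma+\chi^6n^2\log(2n\chi))$ operations.*

*Proof.* Inverting (2.3) gives
$$u=\frac{\hat s\Delta x+\hat x\Delta s}{2\mu},\qquad v=\frac{\hat s\Delta x-\hat x\Delta s}{2\mu\sqrt a},\qquad (\Delta x,\Delta s)=(x-\hat x,s-\hat s).$$
Substituting $\Delta s=M\Delta x$ expresses $\mathcal L$ as the range of an explicit $2n\times n$ matrix $T$ of full column rank. Then $P=T(T^TT)^{-1}T^T$. The matrix $T^TT$ is positive definite, so block elimination computes $P$ in $O(n^\gamma)$ operations [21].

During a round we store $\theta^k$, $\xi^k$, $z^k$, $\zeta^k$, $\ell_k(0)$, the partial sums of $h_k$ and $h_kz^k$, and the three vectors
$$P(\zeta^k-z^k),\qquad Pg(z^k),\qquad Pc^k.$$
Their initialization costs $O(n^2)$ operations per round.

An inner step changes one entry of $y$, so only one planar projection must be recomputed. If the planar point is outside its set, parametrize the boundary by $(x_i,s_i)=(t,w_i/t)$ with $t>0$. The stationary points of the squared distance are then the positive roots of a quartic.

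At most two entries of each of $z^k$, $\zeta^k$ and $g(z^k)$ change. The first two displayed vectors can therefore be updated from two columns of $P$. Moreover,
$$Pc^k=Pc^{k-1}+\rho h_kPg(z^k),\qquad F^k=z^k+P(\zeta^k-z^k)+Pc^k.$$
Thus an inner step, including the choice of $j$, costs $O(n)$ operations, and so does the corrector. Lemmas 6 and 7 complete the proof. □

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix with $\kappa$ given, let $\omega\ge0$, and let $(x^0,s^0)\in\mathcal N(\mu_0)$. Put $\eta=\|x^0s^0-\omega\|_1$ and let $0<\varepsilon\le\eta$. Then Algorithm 1 returns a pair $(x,s)\in\mathcal F^0$ with*
$$\|xs-\omega\|\le\|xs-\omega\|_1\le\varepsilon$$
*after at most $\lceil\log_2(2\eta/\varepsilon)\rceil$ main iterations. Each main iteration inverts one matrix and takes*
$$O\big(n^\gamma+(1+\kappa)^6n^2\log(2n+\kappa)\big)$$
*operations.*

*Proof.* By Lemma 6, the iterate after $j$ main iterations lies in $\mathcal N(2^{-j}\mu_0)$. Since $n\mu_0\le\eta$, its residual has $\ell_1$-norm at most $2^{1-j}\eta$. The cost is given by Lemma 8. □

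To allow an arbitrary strictly feasible start, we use a two-sided version of the artificial problem of [5].

**Theorem 2.** *Let $M$ be a $P_*(\kappa)$-matrix with $\kappa$ given, let $\omega\ge0$, and let any $(x^0,s^0)\in\mathcal F^0$ be given. Put*
$$S=(x^0)^Ts^0+e^T\omega,\qquad L=\log\frac{2(1+4\kappa)S^2}{\varepsilon\min(x^0s^0)},\qquad 0<\varepsilon\le S.$$
*Then a pair $(x^*,s^*)\in\mathcal F^0$ with $\|x^*s^*-\omega\|_1\le\varepsilon$ can be computed deterministically with $O(L)$ inversions of $3n\times3n$ matrices and*
$$O\Big(\big(n^\gamma+(1+\kappa)^6n^2\log(2n+\kappa)\big)L\Big)$$
*operations in total. If $(1+\kappa)^6\log(2n)\le n^{\gamma-2}$, the total is $O(n^\gamma L)$.*

*Proof.* Put
$$w^0=x^0s^0,\qquad \Gamma=2\chi S,\qquad \Lambda=\frac{16\Gamma^2}{\min w^0},\qquad R=\sqrt{\Lambda/w^0}\in\mathbb R^n.$$
Then $R_iw_i^0\ge4\Gamma$, $R_i\ge8$ and $\Lambda\ge64S$. Consider the WLCP in the variables $(x,p,r)\in\mathbb R^{3n}$ with weight vector $(\omega,0,0)$ and partner variables
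$$s=M(x-r)+q+p,\qquad \tilde p=(e+R)x^0-(x-r),\qquad \tilde r=(e+2R)s^0-s. \tag{4.13}$$

*The handicap.* Any displacement compatible with (4.13) satisfies, componentwise,
$$\Delta x\,\Delta s+\Delta p\,\Delta\tilde p+\Delta r\,\Delta\tilde r=(\Delta x-\Delta r)\big(M(\Delta x-\Delta r)\big).$$
The positive part is subadditive, so the matrix of (4.13) satisfies (2.2) with the same $\kappa$.

*The starting point.* The point $(x,p,r)=((e+R)x^0,Rs^0,Rx^0)$ has partners $((e+R)s^0,Rx^0,Rs^0)$. All its $3n$ products lie in $[\Lambda,\frac{81}{64}\Lambda]$, and $\omega_i\le\Lambda/64$. It therefore belongs to the neighborhood $\mathcal N(3\Lambda/4)$ of the enlarged problem.

Run Algorithm 1 from this point with accuracy $\varepsilon'=\varepsilon/4$. The initial residual is at most $4n\Lambda$, and $n\le S/\min w^0$. By Theorem 1, the run has $O(L)$ main iterations and the stated cost. From now on, $(x,p,r)$ denotes its output.

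*Recovery.* For any two nonnegative feasible pairs $(X,Y)$ and $(X',Y')$ of a $P_*(\kappa)$ problem, applying (2.2) to $X-X'$ gives
$$X^TY'+X'^TY\le\chi(X^TY+X'^TY').$$
Use this for the output and the feasible point $(x^0,0,0)$, whose partners are $(s^0,Rx^0,2Rs^0)$. Dropping nonnegative terms, we get
$$x^Ts^0+s^Tx^0\le\chi(S+\varepsilon')\le\Gamma. \tag{4.14}$$
Hence $x\le Rx^0/4$ and $s\le Rs^0/4$. By (4.13), $\tilde p\ge Rx^0/2$ and $\tilde r\ge Rs^0/2$. Since $p_i\tilde p_i\le\varepsilon'$ and $r_i\tilde r_i\le\varepsilon'$, it follows that
$$0<p\le ts^0,\qquad 0<r\le tx^0,\qquad t:=\varepsilon'/\Gamma\le1.$$

Define
$$x^*=\frac{x-r+tx^0}{1+t},\qquad s^*=\frac{s-p+ts^0}{1+t}.$$
These vectors are positive and satisfy $s^*=Mx^*+q$. Moreover,
$$0\le(1+t)^2x^*s^*-xs\le t(xs^0+x^0s)+t^2w^0.$$
Using (4.14), $S\le\Gamma/2$ and $x^Ts\le S+\varepsilon'\le\frac58\Gamma$, we obtain
$$\|x^*s^*-xs\|_1\le t\Gamma+t^2S+2t\,x^Ts\le3\varepsilon'.$$
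Together with $\|xs-\omega\|_1\le\varepsilon'$, this proves the theorem. □

## 5. Conclusions

Given $\kappa$ and a strictly feasible point, a sufficient WLCP can be solved with a logarithmic number of matrix inversions. The remaining work per main iteration is nearly quadratic in $n$ and polynomial in $1+\kappa$. Compared with [4], the condition $x^0s^0>\omega$ is not needed, and the weights and the starting point enter only through a logarithm.

The total cost improves on earlier bounds only in the range of $\kappa$ described in Section 1, and we do not know whether the exponent 6 is necessary. The constants are large and have not been optimized. We report no numerical experiments and make no claim about practical speed.
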